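\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\sq}{\textsc{sq}}
\newcommand{\yrwr}{\textsc{yrwr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}

\title{Clone-Robustness in Generative AI Arenas\\ by Counting Wins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
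You-Rank-We-Rank (YRWR) is a mechanism of Hays, Li, Flanigan and Raghavan for ranking generative models from noisy pairwise votes. Their main theorem says that under YRWR a producer gains almost nothing by submitting clones. Their proof compares Gaussian approximations to two high-dimensional maximum likelihood estimators. We give a short proof that works with win counts and whose only outside tool is Hoeffding's inequality. It shows that a producer with $k$ distinct models, who adds or withholds $d$ submissions and so competes in an arena of $m$ models, gains $O(k\sqrt{d\log m/m})$. This holds even with one vote per pair. The same lemmas also prove the companion theorem that the status quo mechanism rewards clones.
\end{abstract}

\section{Introduction}

An AI arena collects votes on pairs of models and ranks the models by fitted Bradley--Terry scores \citep{chiang}. The scores are noisy, so identical submissions can land several places apart \citep{singh}. \citet{hays} show that a producer who cares about its best-placed model can profit from this noise by submitting clones. Their remedy, YRWR, has each producer order its own submissions, and caps each model's score by the scores of the models listed before it. Their main result (their Theorem~4.1) is that under YRWR, submitting every model exactly once is approximately dominant.

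It is easy to see that a clone listed after its original can never finish ahead of it. The difficulty is that the clone is also a new opponent for everyone, so it moves every fitted score. Hays et al.\ call this the \emph{new competitor effect}. To bound it, they linearize the maximum likelihood estimator, apply the multivariate Berry--Esseen theorem of \citet{bentkus}, and handle the remainder with the Gaussian perimeter bound of \citet{nazarov}. They then compare the two Gaussians through a Schur complement of the Fisher information, and telescope over the models added or removed. This leaves two questions:
\begin{enumerate}
\item Can clone-robustness be proved without approximating the law of the estimator?
\item How many votes does it need, and how many clones does it tolerate?
\end{enumerate}

\textbf{Our approach and contributions.}
All pairs receive equally many votes, so YRWR is a function of the models' win counts. We run the arenas with and without clones on the same votes and compare the counts.

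\textit{An elementary proof of clone-robustness.} Let there be $m$ models and $s$ votes per pair. Adding or removing $d$ models is unlikely to erase any lead larger than about $\sqrt{sd\log m}$ wins; this is one application of Hoeffding's inequality. The chance that a given model leads its rivals by at most $t$ wins is $O((t+1)/\sqrt{sm})$; this is one covariance computation. Together the two facts give Theorem~\ref{thm:yrwr}. Appendices~\ref{app:prelim}--\ref{app:yrwr} contain the entire proof.

\textit{Consequences of the method.} The proof needs no lower bound on $s$, and it allows $o(m/\log m)$ clones in place of a constant number. For fixed model qualities and large $s$, any number of clones is allowed (Proposition~\ref{prop:many}). No guarantee is uniform in both the qualities and the number of clones (Example~\ref{ex:flood}). We also recover the theorem of Hays et al.\ on the status quo mechanism, again for every $s$ (Theorem~\ref{thm:sq}). The main proof uses none of these additions.

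\paragraph{Related work.}
The closest work is \citet{hays}, which contains the only earlier proof we know. The model and the mechanism are theirs, as are the observation that only the first-listed copy matters and the rule for updating a producer's list. \citet{procaccia} study clones under heterogeneous preferences, and \citet{fleisig} measure the effect of inserted copies on real arena data.

That Bradley--Terry scores follow win counts in a balanced design is classical \citep{zermelo,ford}; see also \citet{sith}. Hays et al.\ use this fact for the status quo mechanism, but not for YRWR or the new competitor effect. Our bound on narrow leads is a Littlewood--Offord inequality for monotone functions. Such inequalities were derived from Sperner theory by \citet{erdos} in the linear case and by \citet{aizenman} in general. The covariance proof we give adapts the standard bound on the total influence of a monotone Boolean function \citep[Proposition~IV.5]{garban}. Step~1 of Appendix~\ref{app:sq} is related to the theorem of \citet{malinovsky} that a large random tournament usually has a unique top score. What we add is the coupled comparison of two arenas (Lemma~\ref{lem:reversal}) and the resulting reduction of clone-robustness to narrow leads.

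\section{Setup}\label{sec:setup}

We use the model of \citet{hays}.

\paragraph{Producer actions.}
Producer $i$ owns a set $\cK_i$ of $k_i$ distinct models and submits $z_{ij}\in\mathbb Z_{\ge0}$ copies of each $j\in\cK_i$. The profile $z$ determines the arena $\cM=\cM(z)$ of all submitted copies, and $m=|\cM|$. Once $i$ is fixed, we call the submissions of the other producers \emph{rivals}.

\paragraph{Pairwise voting.}
Each model $j$ has a quality $R_j$, which its copies share. Every pair in $\cM$ receives $s\ge1$ votes, and all votes are independent. Model $j$ wins a vote against $x$ with probability $f(R_j-R_x)$, where $f(r)=1/(1+e^{-r})$. The \emph{win count} $B_j$ is the total number of votes won by $j$.

\begin{assumption}\label{ass:bounded}
Any two qualities differ by at most a constant $C>0$.
\end{assumption}

We assume this throughout and put $c=f'(C)\in(0,1/4)$. On $[-C,C]$ we have $c\le f'\le 1/4$. Since $f'=f(1-f)$, the variance of each vote also lies in $[c,1/4]$.

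\paragraph{Mechanisms.}
Both mechanisms below start from a maximizer $\widehat R$ of the Bradley--Terry likelihood. Hays et al.\ assume that a finite maximizer exists. When none does, we use $B$ in place of $\widehat R$.\footnote{Any other convention changes utilities by a vanishing amount. A maximizer exists unless some nonempty proper subset of $\cM$ wins every vote against its complement \citep{zermelo,ford}. This has probability at most $\sum_{r=1}^{m-1}\binom mr(1-c)^{sr(m-r)}\le 2\sum_{r\ge1}\bigl(m(1-c)^{sm/2}\bigr)^r$, which tends to $0$ as $sm\to\infty$.} Where ties are broken arbitrarily, any deterministic or randomized rule based on the mechanism's input is allowed.

\paragraph{Utilities and leaderboards.}
A \emph{leaderboard} $L$ is a set of distinct models together with all their copies. A producer \emph{wins} $L$ if it owns the highest-ranked submission in $L$. Producer $i$ has weights $\nu_i(L)\ge0$ that sum to $1$, and its expected utility is
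\[
U_i=\sum_L\nu_i(L)\Pr(i\text{ wins }L).
\]

\section{The Status Quo Mechanism}\label{sec:sq}

The status quo mechanism (\sq) ranks by $\widehat R$ and breaks ties arbitrarily. A clone gives its producer one more chance at a high score. Hays et al.\ identify when that chance is worth taking.

\begin{definition}[Competitive model]
A submission $j$ of producer $i$ is \emph{$(\varepsilon,\delta)$-competitive} at $z$ if there is a set $S$ of leaderboards with $\sum_{L\in S}\nu_i(L)\ge\varepsilon$ such that, under \sq, each $L\in S$ is topped by $j$ with probability at least $\delta$ and by a rival with probability at least $\delta$.
\end{definition}

\begin{theorem}[Clone-nonrobustness of \sq]\label{thm:sq}
For all $\varepsilon,\delta>0$ there is $m_0=m_0(\varepsilon,\delta,C)$ with the following property. Let $s\ge1$, let $z$ be any profile with $m\ge m_0$, and let $j$ be an $(\varepsilon,\delta)$-competitive submission of producer $i$. Under \sq, submitting one more copy of $j$ strictly increases $U_i$.
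\end{theorem}

This is Theorem~3.2 of \citet{hays} without its lower bound on $s$. We prove it in Appendix~\ref{app:sq}.

\section{The You-Rank-We-Rank Mechanism}\label{sec:yrwr}

Under \yrwr, each producer $i$ also reports an ordered list $\pi_i$ of its submissions. The \emph{prefix} $P_j$ of a submission $j$ consists of $j$ and everything its producer lists before it. The mechanism ranks by the corrected scores
\[
\min_{\ell\in P_j}\widehat R_\ell .
\]
Ties within a producer follow its list, and other ties are broken arbitrarily. We write $U_i(z,\pi)$ for the resulting expected utility.

Given $(z,\pi)$ and $i$, let $z'=(\1,z_{-i})$ be the profile in which $i$ submits each of its models once. As in Appendix~E of \citet{hays}, the corresponding list $\pi'_i$ keeps the first-listed copy of each model, in the same order, and puts the previously withheld models at the end. The other lists are unchanged. The arenas $\cM(z)$ and $\cM(z')$ then differ in exactly
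\[
d=\sum_{j\in\cK_i}|z_{ij}-1|
\]
submissions.

\paragraph{Intuition: why do only narrow leads matter?}
A producer's fate on a leaderboard rests on the first model it lists there. Passing to $(z',\pi')$ keeps that model and can only shrink its prefix. So a win can turn into a loss only if some model in the prefix loses its lead over some rival. In expectation, changing the arena multiplies each lead by a factor close to $1$, because a better model is better against every opponent. Only the noise in the added or removed votes can then erase a lead, and there are few such votes.

\subsection{Approximate clone-robustness of YRWR}

\begin{theorem}[Approximate cloneproofness]\label{thm:yrwr}
For every $s\ge1$, every profile $z$ with $m\ge2$, all lists $\pi$ and every producer $i$,
\[
U_i(z',\pi')\ \ge\ U_i(z,\pi)-\frac{k_i}{c^2}\sqrt{\frac{d\log m}{m}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:yrwr}. Theorem~4.1 of \citet{hays} states that for every $\varepsilon>0$ the loss is at most $\varepsilon$ once $s\ge s_0$ and $m\ge m_0$. There, $k_i$ and the number of submissions per producer are bounded by a constant, say $\bar m$ (see their Section~2 and Appendix~E). Hence $d\le2\bar m$, and Theorem~\ref{thm:yrwr} gives their theorem with $s_0=1$ and with $m_0$ depending only on $\varepsilon$, $C$ and $\bar m$.

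\subsection{Arbitrarily many clones}

The bound on submissions can be dropped altogether if $s_0$ may depend on the qualities.

\begin{proposition}\label{prop:many}
Suppose any two qualities are equal or differ by at least $\gamma>0$. Then for all $s$, $z$, $\pi$ and $i$,
\[
U_i(z',\pi')\ \ge\ U_i(z,\pi)-\frac{k_i}{c\sqrt s}-e^{1-sc^2\gamma^2}.
\]
\end{proposition}

Every fixed finite set of distinct models has such a $\gamma$. The proof is in Appendix~\ref{app:more}. The next example shows that the thresholds $s_0,m_0$ cannot be independent of both the qualities and the number of clones.

\begin{example}[Flooding the arena]\label{ex:flood}
Fix any $s$ and $n\ge4$. Take $n$ producers with one model each, and one leaderboard containing all models. If all qualities are $0$ and each model is submitted once, some producer wins with probability at most $1/n$. Raise its quality to a small $h\in(0,C]$. By continuity, it still wins with probability at most $2/n$.

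Now let it submit $r$ copies. As $r\to\infty$, the win count of its first-listed copy, divided by $sr$, tends to $1/2$ in probability. For each rival the limit is $f(-h)<1/2$. By Lemma~\ref{lem:borda}, the producer wins under \yrwr\ with probability tending to $1$.
\end{example}

\section{Discussion}

Theorem~\ref{thm:yrwr} shows that YRWR is protected by the size of the arena, however few votes each pair receives. We have not optimized the bound, and it is informative only for arenas with thousands of models or more. We do not know whether the factor $\sqrt{\log m}$, which comes from a union bound, can be removed. Like \citet{hays}, we assume equally many votes on all pairs. Without that assumption the fitted scores need not follow the win counts, and a different argument would be needed.

\appendix

\section{Preliminary Lemmata}\label{app:prelim}

We use the inequality of \citet{hoeffding} in the following form. If $Z=a_0+\sum_e a_e\xi_e$ with independent $\xi_e\in\{0,1\}$, then $\Pr(Z-\E Z\ge t)\le\exp(-2t^2/\sum_e a_e^2)$ for $t>0$. We write $x_+=\max\{x,0\}$.

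\begin{lemma}[Win counts suffice]\label{lem:borda}
Replacing $\widehat R$ by $B$ changes no comparison or tie in \sq\ or \yrwr.
\end{lemma}

\begin{proof}
At a maximizer the gradient of the log-likelihood vanishes, which says that $B_j=s\sum_{x\ne j}f(\widehat R_j-\widehat R_x)$. Thus $B_j=g(\widehat R_j)$ for all $j$, where $g(r)=s\sum_{x\in\cM}f(r-\widehat R_x)-s/2$. The function $g$ is strictly increasing, so it preserves comparisons and commutes with minima.
\end{proof}

From now on we run both mechanisms on win counts.

\begin{lemma}[Narrow leads are rare]\label{lem:narrow}
Let $m\ge2$, $j\in\cM$ and $N=s(m-1)$. Let $G=B_j-T$, where $T$ is an integer-valued nondecreasing function of the other models' win counts. For every $t\ge0$,
\[
\Pr(0\le G\le t)\ \le\ \frac{t+2}{cN}\,\E\bigl[(B_j-\E B_j)_+\1\{G\ge0\}\bigr]\ \le\ \frac{t+2}{4c\sqrt N}.
\]
\end{lemma}

\begin{proof}
Write $B_j=\xi_1+\dots+\xi_N$ as a sum over the votes involving $j$, and let $Y=\min\{(G+1)_+,\,t+2\}$. Switching $\xi_e$ from $0$ to $1$, with all other votes fixed, raises $B_j$ by one and raises no other count. So it raises $G$ by at least one. The resulting change $D_e$ in $Y$ is therefore nonnegative, and it is at least $1$ on the event $0\le G\le t$, whichever value $\xi_e$ takes. Since $D_e$ depends only on the other votes,
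\[
\Cov(\xi_e,Y)=\Var(\xi_e)\,\E D_e\ \ge\ c\Pr(0\le G\le t).
\]
Summing over $e$ gives $cN\Pr(0\le G\le t)\le\E[(B_j-\E B_j)Y]$. The first inequality follows because $0\le Y\le(t+2)\1\{G\ge0\}$. The second follows because $\E(B_j-\E B_j)_+=\frac12\E|B_j-\E B_j|\le\frac12\sqrt{\Var B_j}\le\frac14\sqrt N$.
\end{proof}

\section{New Competitor Effect Analysis}\label{app:new}

To compare two arenas $\cM$ and $\cM'$, draw $s$ votes for every pair in $\cM\cup\cM'$ and let each arena use the votes among its own members. Call the two vectors of win counts $B$ and $B'$. All later proofs use this coupling.

\begin{lemma}[Wide leads survive]\label{lem:reversal}
Let $m=|\cM|$ and $d=|\cM\triangle\cM'|$, with $1\le d\le m/2$, and put $t=c^{-1}\sqrt{2sd\log m}$. With probability at least $1-m^{-2}$,
\begin{equation}\label{eq:survive}
B'_j\le B'_\ell\ \Longrightarrow\ B_j-B_\ell\le t\qquad\text{for all }j,\ell\in\cM\cap\cM'.
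\end{equation}
\end{lemma}

\begin{proof}
Fix $j\ne\ell$. By the mean value theorem, $f(R_j-R_x)-f(R_\ell-R_x)=(R_j-R_\ell)w_x$ for some $w_x\in[c,1/4]$. Writing $w(\cM)=\sum_{x\in\cM}w_x$, we get
\begin{equation}\label{eq:mean}
\E(B_j-B_\ell)=s(R_j-R_\ell)\,w(\cM),
\end{equation}
since the two terms $f(0)$ cancel. The same holds in $\cM'$. Hence
\[
Z=(B_j-B_\ell)-\lambda(B'_j-B'_\ell),\qquad\text{where }\lambda=\frac{w(\cM)}{w(\cM')}>0,
\]
has mean zero. If the pair $(j,\ell)$ violates \eqref{eq:survive}, then $Z>t$.

Since $|\cM'|\ge m/2$, we have $|1-\lambda|\le\frac{d/4}{cm/2}=\frac d{2cm}$, and so $\max\{1,\lambda\}\le1+\frac1{4c}\le\frac1{2c}$. Put $\alpha_x=\1\{x\in\cM\}-\lambda\1\{x\in\cM'\}$. In $Z$, each of the $2s$ votes between $x\notin\{j,\ell\}$ and $\{j,\ell\}$ has coefficient $\pm\alpha_x$. Each of the $s$ votes between $j$ and $\ell$ has coefficient $2(1-\lambda)$. The squared coefficients therefore sum to
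\[
2s\sum_{x\in\cM\cup\cM'}\alpha_x^2\ \le\ 2s\Bigl(m\cdot\frac{d^2}{4c^2m^2}+d\cdot\frac1{4c^2}\Bigr)\ \le\ \frac{sd}{c^2}.
\]
Hoeffding's inequality gives $\Pr(Z>t)\le m^{-4}$, and there are fewer than $m^2$ pairs.
\end{proof}

\section{Proof of Theorem~\ref{thm:yrwr}}\label{app:yrwr}

If $d=0$, nothing changes. If $d>m/2$, the stated loss exceeds $1$. So assume $1\le d\le m/2$, couple $\cM=\cM(z)$ with $\cM'=\cM(z')$, and take $t$ from Lemma~\ref{lem:reversal}. The weights $\nu_i(L)$ sum to $1$, so it suffices to bound, for each $L$, the probability that $i$ wins $L$ in $\cM$ but not in $\cM'$. This event is empty unless $L\cap\cM$ contains both a submission of $i$ and a rival, so suppose it does.

Let $a$ be the first member of $L$ on the list $\pi_i$. Copies share leaderboards, so $a$ is the first-listed copy of its model and is kept in $\cM'$. Let $P$ be its prefix under $\pi'_i$. Then $P\subseteq P_a$ and $|P|\le k_i$. Each rival $b$ has the same prefix $P_b$ in both arenas. The best corrected count of a rival on $L$ in $\cM$ is
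\begin{equation}\label{eq:T}
T=\max_{\text{rivals }b\in L}\ \min_{\ell\in P_b}B_\ell .
\end{equation}

Suppose $i$ wins $L$ in $\cM$ but not in $\cM'$. The mechanism respects $\pi_i$, so the winner in $\cM$ is $a$, and $B_j\ge T$ for every $j\in P$. In $\cM'$, some rival $b\in L$ is ranked above $a$. So some $j\in P$ has $B'_j\le B'_\ell$ for all $\ell\in P_b$. By \eqref{eq:T}, one of these $\ell$ has $B_\ell\le T$. If \eqref{eq:survive} holds, it follows that
\[
0\ \le\ B_j-T\ \le\ B_j-B_\ell\ \le\ t .
\]
By Lemma~\ref{lem:reversal}, and Lemma~\ref{lem:narrow} applied to each $j\in P$,
\[
\Pr(i\text{ wins }L\text{ in }\cM\text{ but not in }\cM')\ \le\ \frac1{m^2}+\frac{k_i(t+2)}{4c\sqrt{s(m-1)}}\ \le\ \frac{k_i}{c^2}\sqrt{\frac{d\log m}{m}} .
\]
In the last step, $t\ge4$ and $m-1\ge m/2$ bound the second term by $3/4$ of the right side, and $c^{-2}\ge16$ bounds the first term by the remaining $1/4$. \qed

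\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

We first show that the clone rarely costs the producer a win, and then that it supplies a new win with probability bounded away from zero.\footnote{For the second step, Hays et al.\ use their Lemma~D.1, which asserts that the clone beating all rivals is negatively correlated with an original submission doing so. We avoid it because it can fail. Let $L$ consist of a model, its clone and one rival, all of equal quality. As $s\to\infty$, each copy beats the rival with probability tending to $1/2$, while both do with probability tending to $1/3$.} The second step uses three standard facts about independent $\{0,1\}$-valued variables.
\begin{itemize}
\item \emph{Efron--Stein} \citep[Theorem~3.1]{blm}. Any function $Z$ of them satisfies $\Var Z\le\sum_e\E(Z-Z^{(e)})_+^2$, where $Z^{(e)}$ is $Z$ with variable $e$ resampled.
\item \emph{Harris} \citep{harris}. Increasing events satisfy $\Pr(A_1\cap A_2)\ge\Pr(A_1)\Pr(A_2)$.
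\item \emph{Berry--Esseen} \citep[Section~XVI.5]{feller}. If their sum has variance $V$, its standardized distribution function is uniformly within $O(V^{-1/2})$ of the normal distribution function $\Phi$, with an absolute constant.
\end{itemize}
Let $j'$ be the new copy, and couple $\cM$ with $\cM'=\cM\cup\{j'\}$. Take $t$ from Lemma~\ref{lem:reversal} with $d=1$, and put $N=s(m-1)$. Below, $m$ is large in terms of $\varepsilon$, $\delta$ and $C$ only.

\medskip\noindent\textbf{Step 1: the old winner stays ahead of the old models.}
Fix $L$ with $|L\cap\cM|\ge2$; on any other leaderboard the clone cannot cost a win. For $a\in L\cap\cM$, let $G_a$ be $B_a$ minus the largest other win count in $L\cap\cM$. Let $X$ be the number of $a$ with $0\le G_a\le t$. At most one $G_a$ is positive, so at most $X+1$ are nonnegative. With $y=\sqrt{N\log m}$, Hoeffding's inequality gives
\[
\E(B_a-\E B_a-y)_+\le\int_y^\infty e^{-2x^2/N}\,dx\le\frac N{4ym^2}\le\frac ym .
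\]
Sum the first inequality of Lemma~\ref{lem:narrow} over $a$, using $x_+\le y+(x-y)_+$. This yields
\[
\E X\le\theta\,(\E X+2),\qquad\text{where }\theta=\frac{(t+2)y}{cN}=O\Bigl(\frac{\log m}{c^2\sqrt m}\Bigr).
\]
For large $m$ we have $\theta\le1/2$, and hence $\Pr(X\ge1)\le\E X\le4\theta$.

So, except with probability $\eta=4\theta+m^{-2}$, the winner of $L$ in $\cM$ leads by more than $t$ and \eqref{eq:survive} holds. That winner is then strictly ahead of the rest of $L\cap\cM$ under $B'$. In particular, $i$ wins $L$ in $\cM$ but not in $\cM'$ with probability at most $\eta$.

\medskip\noindent\textbf{Step 2: the clone wins where the producer used to lose.}
Fix $L\in S$. Let $T'$ be the largest $B'_b$ among rivals $b\in L$, and let $\mu=\E B'_j=\E B'_{j'}$. Resampling a vote lowers $T'$ by at most one, and only if it is among the $sm$ votes of a chosen maximizer. So $\Var T'\le sm$ by Efron--Stein. Also $\Var B'_j\le sm$. Put $\kappa=\sqrt{8sm/\delta}$. By Chebyshev's inequality, each of $T'$ and $B'_j$ is within $\kappa$ of its mean except with probability $\delta/8$.

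By Step~1, $\Pr(B'_j>T')\ge\delta-\eta>\delta/4$. So some outcome has $\E T'-\kappa\le T'<B'_j\le\mu+\kappa$. Thus $\E T'\le\mu+2\kappa$, and $\Pr(T'>\mu+3\kappa)\le\delta/8$. If $F$ is the event that a rival tops $L$ in $\cM$, it follows that $\Pr(F,\ T'\le\mu+3\kappa)\ge\delta/2$.

Condition on the votes and tie-breaking in $\cM$, which determine $F$. The events $T'\le\mu+3\kappa$ and $B'_{j'}>\mu+3\kappa$ are both increasing in the wins of $j'$, and the second is independent of the conditioning. Applying Harris's inequality and then averaging,
\[
\Pr\bigl(F,\ T'\le\mu+3\kappa<B'_{j'}\bigr)\ \ge\ \frac\delta2\,\Pr(B'_{j'}>\mu+3\kappa)\ \ge\ \frac{\delta q}2,
\]
where $q=\frac12\Phi\bigl(-\sqrt{72/(c\delta)}\bigr)$. The last step holds for large $m$ by Berry--Esseen, since $\Var B'_{j'}\ge csm$. On the displayed event, $i$ loses $L$ in $\cM$ and wins it in $\cM'$.

Summing over leaderboards, the clone raises $U_i$ by at least $\varepsilon\delta q/2-\eta$. This is positive for large $m$, because $\eta\to0$ uniformly in $s$ and $z$. \qed

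\section{Additional proofs}\label{app:more}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
We may assume that $\beta=e^{1-sc^2\gamma^2}<1$. Fix a leaderboard $L$ such that $L\cap\cM$ contains both a submission of $i$ and a rival; as before, the others contribute no loss. Define $P$ and $T$ as in Appendix~\ref{app:yrwr}, and define $T'$ by \eqref{eq:T} with $B'$ in place of $B$. Let $\rho$ and $\rho'$ be the orders of $\cM\cap\cM'$ by $B$ and by $B'$, with ties broken uniformly at random. Let $\Omega$ be the set of orders that always put higher quality above lower quality.

If $R_j>R_\ell$, then $B_j-B_\ell$ has mean at least $smc\gamma$ by \eqref{eq:mean}, and its squared coefficients sum to $2sm$. Hoeffding's inequality and $m^2\le e^m$ give
\[
\Pr(\rho\notin\Omega)\le m^2e^{-smc^2\gamma^2}\le\beta^m\le\beta .
\]
Permuting models of equal quality preserves the law of the votes, so all orders in $\Omega$ are equally likely for $\rho$. Both statements also hold for $\rho'$. Each of the two laws thus dominates $1-\beta$ times the uniform law on $\Omega$, so their total variation distance is at most $\beta$.

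Let $W$ be the set of orders in which every rival $b\in L$ has a member of $P_b$ below all of $P$. If $i$ wins $L$ in $\cM$, then either $\rho\in W$ or $B_j=T$ for some $j\in P$. If $\rho'\in W$, then either $i$ wins $L$ in $\cM'$ or $B'_j=T'$ for some $j\in P$. By Lemma~\ref{lem:narrow} with $t=0$, each of these at most $2k_i$ equalities has probability at most $1/(2c\sqrt s)$. Therefore
\[
\Pr(i\text{ wins }L\text{ in }\cM)\ \le\ \Pr(i\text{ wins }L\text{ in }\cM')+\frac{k_i}{c\sqrt s}+\beta .
\]
Averaging with the weights $\nu_i(L)$ completes the proof.
\end{proof}

\end{document}
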